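# The Low-Frequency Plateau of Disordered Mechanical Systems at Finite Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feinberg and Riser computed the vibrational spectrum of a system whose stiffness matrix $K=C^\dagger C$ and mass matrix $M$ are full, independent and of Wishart type. Its density of modes tends to a non-zero constant at zero frequency, which they attributed to high connectivity. We prove that connectivity three suffices. Let the square matrix $C$ be supported on a locally tree-like $d$-regular bipartite graph, with $d\ge3$ fixed. Its entries $\xi$ are i.i.d., and $\mathbb E|\xi|^{\pm a}<\infty$ for some $a>2/d$; the disorder need not be weak. Let $M$ be independent of $C$ and rotationally invariant, with compact limiting spectrum in $(0,\infty)$ of mean $\bar m$. Then the limiting frequency distribution has a density near zero, which tends to $(2/\pi)\kappa\sqrt{\bar m}$. The constant $\kappa\in(0,\infty)$ is determined by a distributional equation. For normalized entries of finite variance it approaches the fully connected value as $d\to\infty$. Neither the connectivity three nor the exponent $2/d$ can be lowered. The result extends to bounded irregular degrees, all at least three, under an explicit condition. An integrated version covers sparse and diagonal mass matrices with bounded second spectral moment.

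## I. INTRODUCTION

### A. Small Oscillations at Low Frequency

Near a stable equilibrium, a system with $N$ degrees of freedom obeys $M\ddot x+Kx=0$, where $M>0$ and $K\ge0$. Its squared frequencies $\omega_1^2,\dots,\omega_N^2$ are the eigenvalues of the quasi-Hermitian matrix $H=M^{-1}K$. By Sylvester's law of inertia, the fraction of modes with frequency at most $\omega$ is

$$\mathcal N_N(\omega)=\frac1N\,\#\{\text{non-negative eigenvalues of }\omega^2M-K\}.\tag{1}$$

We write $\tilde\rho(\omega)$ for the density of the large-$N$ limit of $\mathcal N_N$, where it exists.

Feinberg and Riser [1] took $K=C^\dagger C$ and $M=C_2^\dagger C_2+m_0$. Here $m_0>0$, and $C,C_2$ are independent $N\times N$ complex Ginibre matrices with entry variances $\sigma_K^2/N$ and $\sigma_M^2/N$. Their main result is the limiting spectrum of $H$, obtained from a cubic equation. It satisfies

$$\lim_{\omega\downarrow0}\tilde\rho(\omega)=\frac{2\sqrt{m_0+\sigma_M^2}}{\pi\sigma_K}.\tag{2}$$

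We call such a finite, non-zero limit a *plateau*. They also observed a plateau numerically in multi-segmented pendula, and proposed it as a universal property of highly connected systems.

### B. How Much Connectivity Is Needed?

Each row of $C$ represents a spring with energy $\frac12|(Cx)_i|^2$. In [1], every spring acts on all $N$ coordinates. Suppose instead that every spring acts on $d$ coordinates and every coordinate carries $d$ springs. For $d=2$ this is a disordered chain of Dyson's type, whose modes accumulate singularly at zero frequency [2,3].

We show that on locally tree-like networks the plateau is present for every $d\ge3$. The couplings need only satisfy a two-sided moment condition, which real and complex Gaussian variables meet for all such $d$. The mass matrix may be that of [1], or any independent rotationally invariant matrix with compact limiting spectrum in $(0,\infty)$. We determine the height of the plateau and recover (2) as $d\to\infty$.

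### C. Plan of the Paper

Section II reviews earlier work, defines the model, and proves the main theorem. Section III removes the rotational invariance of $M$ for the integrated density. Section IV treats large $d$ and the sharpness of the assumptions. Section V gives the low-temperature specific heat.

## II. RANDOM MATRIX THEORY FOR DILUTED NETWORKS

For dense matrices the limiting resolvent solves a deterministic equation [4], and its behavior at the origin has been analyzed for block-structured ensembles as well [5,6]. At fixed connectivity the unknown is a probability distribution. Sparse Wishart matrices and related spring networks have been studied numerically, by the cavity method, and at large connectivity [7–9].

On the rigorous side, couplings of constant modulus give the Kesten–McKay law [10]. Absolutely continuous spectrum on trees is known to survive weak disorder [11–13] and small relative fluctuations of the degree [14]. The closest result to ours is due to Coste and Salez [15]. For unweighted Galton–Watson trees they determined when the spectral mass of $[-\epsilon,\epsilon]\setminus\{0\}$ fails to be $o(\epsilon)$. That property does not by itself give a density or its limit. We know of no earlier proof of a plateau at fixed connectivity for couplings with arbitrarily strong disorder.

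Our proof borrows three ideas. Controlling a tree resolvent through moments adapted to the hyperbolic plane comes from Froese, Hasler and Spitzer [12]. The double counting in Lemma 2 adapts an argument of Bordenave, Lelarge and Salez [16] to complex spectral parameters. The inequality in Lemma 1 is a strict form of Vontobel's concavity of the Bethe entropy [17]. In addition, the factor $\sqrt{\bar m}$ has a counterpart in the tail asymptotics of free products [18].

### A. The Model and the Main Theorem

Let $\mathcal G_N$ be a bipartite graph on $N$ springs and $N$ coordinates, with degrees bounded uniformly in $N$. The entries $C_{ij}$ are independent copies of a real or complex variable $\xi$ on the edges of $\mathcal G_N$, and vanish elsewhere. Put $K=C^\dagger C$ and $w=|\xi|^2$.

We assume that $\mathcal G_N$ is *locally tree-like* with degree law $D$. This means that the ball of any fixed radius around a uniformly chosen vertex converges in law to the ball around the root of the following tree $\mathcal T$. The root has $D$ children. Every other vertex independently has $k$ children, where

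$$\mathbb P(k=j-1)=j\,\mathbb P(D=j)/\bar d,\qquad \bar d=\mathbb ED.$$

Examples with $D\equiv d$ are uniformly random $d$-regular bipartite graphs, on which we condition, and $d$-regular bipartite graphs of diverging girth.

Let $d$ be the smallest value of $D$, and let $f(q)=\mathbb Eq^D$. Our assumptions are:

- **(A1)** $d\ge3$.
- **(A2)** For all $0<q<1$,
$$\Phi(q):=f(q)+(1-q)f'(q)+f\big(1-f'(q)/\bar d\big)-1<0.$$
- **(A3)** $\mathbb Ew^s+\mathbb Ew^{-s}<\infty$ for some $s>1/d$.

We may and do take $s\le1$. Centered Gaussian couplings satisfy (A3) with $s=2/5$.

*For regular graphs, (A2) follows from (A1).* To see this, toss $d$ independent coins with success probability $q$. Let $F_j$ be the event that some coin other than the $j$th fails. Then

$$\Phi(q)=\prod_j\mathbb P(F_j)-\mathbb P\Big(\bigcap_jF_j\Big).$$

The events are decreasing, so Harris's inequality gives $\mathbb P(\bigcap_jF_j)\ge\mathbb P(F_1\cap F_2)\prod_{j\ge3}\mathbb P(F_j)$. Moreover, for $d\ge3$,

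$$\mathbb P(F_1\cap F_2)=1-2q^{d-1}+q^d>(1-q^{d-1})^2=\mathbb P(F_1)\mathbb P(F_2).$$

In the distributional equations below, indexed variables on the right are copies of $w$ and of the unknown. They are independent of each other and of $k$ and $D$.

**Theorem 1.** *Assume (A1)–(A3).*

*(a) The equation*
$$Y_*\overset{\rm law}{=}\Big(\sum_{j=1}^kw_jY_{*j}\Big)^{-1}\tag{3}$$
*has exactly one positive solution in law with $\mathbb E|\log Y_*|<\infty$. For this solution,*
$$\kappa:=\mathbb E\Big(\sum_{j=1}^Dw_jY_{*j}\Big)^{-1}\in(0,\infty).\tag{4}$$

*(b) Let $M>0$ be independent of $C$ and invariant in law under unitary or orthogonal conjugation. Suppose its eigenvalue distribution converges in probability to a law $\nu$ with compact support in $(0,\infty)$ and mean $\bar m$. Then the eigenvalue distribution of $H$ converges in probability to a deterministic law $\mu_H$, described by (6), (7) and (17) below. The corresponding frequency distribution is absolutely continuous on some interval $[0,\omega_0)$, with a density satisfying*
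$$\lim_{\omega\downarrow0}\tilde\rho(\omega)=\frac2\pi\,\kappa\sqrt{\bar m}.\tag{5}$$

### B. Reduction to a Tree

The weighted adjacency matrix of $\mathcal G_N$ is

$$A_N=\begin{pmatrix}0&C\\C^\dagger&0\end{pmatrix},$$

and $A_N^2$ has the same eigenvalue distribution as $K$. Let $A$ be the corresponding operator on $\mathcal T$, where the phases of the couplings can be gauged away. For large $b$, the edges with $|\xi|>b$ almost surely form finite clusters. Thus $A$ is a direct sum of finite matrices plus a bounded operator, and is essentially self-adjoint on finitely supported vectors.

For $\operatorname{Re}z>0$, let $R(z)$ be the diagonal entry of $(z-iA)^{-1}$ at the root. Let $Y(z)$ be the same quantity for the tree whose root has $k$ children. Both have positive real part, and the Schur complement formula gives

$$Y=\Big(z+\sum_{j=1}^kw_jY_j\Big)^{-1},\qquad R=\Big(z+\sum_{j=1}^Dw_jY_j\Big)^{-1}.\tag{6}$$

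Local convergence to an essentially self-adjoint operator implies convergence of the resolvent entry at the root [19]. Hence the entry of $(z-iA_N)^{-1}$ at a uniform vertex converges in law to $R(z)$. Two independent uniform vertices give independent limits, so the normalized trace converges in probability. Spectral measures at vertices of a bipartite graph are symmetric. Therefore the eigenvalue distribution of $K$ converges in probability to the law $\mu_K$ defined by

$$g(z):=\mathbb ER(z)=\int\frac{z}{z^2+x}\,d\mu_K(x).\tag{7}$$

We shall use the following consequence of the definition of $k$. Let $X_0,X_1,\dots$ be i.i.d., and let $F$ depend on one distinguished argument and symmetrically on the others. Whenever the expectations exist,

$$\bar d\;\mathbb EF\big(X_0;X_1,\dots,X_k\big)=\mathbb E\sum_{j=1}^DF\big(X_j;(X_i)_{1\le i\le D,\ i\ne j}\big).\tag{8}$$

### C. Uniqueness at Zero Frequency

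**Lemma 1.** *Under (A1), and with $w>0$, equation (3) has at most one positive solution with $\mathbb E|\log Y_*|<\infty$.*

*Proof.* Put $\varphi(x)=\log(x(1-x))$. We first show that distinct probability vectors $x,x'$, with at least three entries and all entries positive, satisfy

$$\sum_j(x_j-x_j')\big(\varphi(x_j)-\varphi(x_j')\big)>0.\tag{9}$$

By integration along the segment joining them, it suffices to prove $\sum_j\varphi'(x_j)h_j^2>0$ whenever $h\ne0$ and $\sum_jh_j=0$. Here $\varphi'(x)=(1-2x)/(x(1-x))$.

Let $x_1$ be the largest entry, so that $\varphi'(x_j)>0$ for $j\ge2$. The claim is immediate if $x_1\le1/2$ or $h_1=0$. Otherwise put $y=1-x_1<1/2$. There are at least three entries, so $x_j<y$ for $j\ge2$. Since $1/(x\varphi'(x))$ increases strictly on $(0,1/2)$, we get $\sum_{j\ge2}1/\varphi'(x_j)<1/\varphi'(y)$. Cauchy–Schwarz now gives

$$\sum_{j\ge2}\varphi'(x_j)h_j^2>\varphi'(y)h_1^2=-\varphi'(x_1)h_1^2,$$

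which proves (9).

Now take two solutions of (3). Their couplings form a convex, weakly compact set. Applying (3) to both coordinates, with the same $k$ and $w_j$, maps this set continuously into itself. By the Schauder–Tychonoff theorem, some coupling is fixed. Let $(Y_j,Y_j')$, $1\le j\le D$, be independent pairs with this law, and put

$$\Sigma=\sum_{i=1}^Dw_iY_i,\qquad \tilde Y_j=\frac1{\Sigma-w_jY_j},\qquad x_j=\frac{w_jY_j}{\Sigma}=\frac{w_jY_j\tilde Y_j}{1+w_jY_j\tilde Y_j}.$$

Define the primed quantities in the same way, and set

$$\Delta_j=\log\frac{Y_j}{\tilde Y_j}-\log\frac{Y_j'}{\tilde Y_j'}=\varphi(x_j)-\varphi(x_j')+2\log\frac{\Sigma}{\Sigma'}.$$

Apply (8) to $(x_j-x_j')\Delta_j$, which is integrable by the logarithmic moment assumption. On the left side of (8), the pairs $(Y_0,Y_0')$ and $(\tilde Y_0,\tilde Y_0')$ are i.i.d. and independent of $w_0$. Exchanging them preserves $x_0,x_0'$ and reverses the sign of $\Delta_0$. Hence

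$$\mathbb E\sum_{j=1}^D(x_j-x_j')\Delta_j=0.$$

The term $2\log(\Sigma/\Sigma')$ drops out, because $\sum_j(x_j-x_j')=0$. By (9), $x=x'$ almost surely. Thus the independent ratios $Y_1/Y_1'$ and $Y_2/Y_2'$ coincide, and so equal a constant $c>0$. Invariance of the coupling gives $c=1/c$. ∎

### D. The Resolvent near Zero Frequency

From now on, $z\to0$ means convergence within $\operatorname{Re}z>0$ with *no restriction on the direction*. Including tangential approach is what yields a pointwise density.

**Lemma 2.** *Assume (A1), (A2), and $\mathbb Ew^s+\mathbb Ew^{-s}<\infty$ for some $s\in(0,1]$. As $z\to0$, $Y(z)$ converges in law to a positive solution $Y_*$ of (3) with $\mathbb EY_*^{\pm s}<\infty$. Moreover,*
$$\limsup_{z\to0}\mathbb E|R(z)|^{ds}<\infty.\tag{10}$$

*Proof.* Let $|z|\le1$ and $\epsilon=\operatorname{Re}z$. Introduce

$$u=\frac{|Y|^2}{\operatorname{Re}Y},\qquad v=\frac1{\operatorname{Re}Y},\qquad\theta=\frac{\operatorname{Im}Y}{\operatorname{Re}Y}.$$

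Then $Y=(1+i\theta)/v$, $1/Y=(1-i\theta)/u$ and $uv=1+\theta^2$. The real and imaginary parts of $1/Y$ in (6) give

$$\frac1u=\epsilon+\sum_{j=1}^k\frac{w_j}{v_j},\qquad\theta=-u\Big(\operatorname{Im}z+\sum_{j=1}^k\frac{w_j\theta_j}{v_j}\Big).\tag{11}$$

We also have $\sqrt v=\sqrt u\,|z+\sum_jw_jY_j|$ and $|Y_j|=\sqrt{u_j/v_j}$. By Cauchy–Schwarz and (11),

$$\sqrt v\le|z|\sqrt u+\Big(\sum_{j=1}^kw_ju_j\Big)^{1/2}.\tag{12}$$

*Step 1: compactness after rescaling.* Put $L=L(z)=(\mathbb Eu^s)^{1/s}$, so that $0<L\le1/\epsilon$. Our aim is to show that $L$ stays bounded.

Since $k\ge2$, (11) implies $u^2\le v_1v_2/(w_1w_2)$. Together with (12) and the subadditivity of $x^s$, this gives

$$\mathbb Ev^s\le c_1L^s,\qquad\mathbb Eu^{2s}\le\big(\mathbb Ev^s\,\mathbb Ew^{-s}\big)^2\le c_2L^{2s},\tag{13}$$

with constants independent of $z$. Since $uv\ge1$, we have $1\le\mathbb Eu^s\,\mathbb Ev^s\le c_1L^{2s}$. Thus $L$ is bounded below. By (13) and $\theta^2\le uv$, the vectors $(u,v,\theta)/L$ are tight.

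Take any sequence $z\to0$. Pass to a subsequence along which

$$1/L\to\ell\in[0,\infty),\qquad\epsilon L\to\lambda\in[0,1],\qquad (u,v,\theta)/L\to(U,V,\Theta)\ \text{ in law}.$$

We take the last convergence jointly with $k$, the $w_j$, and the rescaled inputs $(u_j,v_j,\theta_j)/L$. The limits $(U_j,V_j,\Theta_j)$ of the inputs are independent copies of $(U,V,\Theta)$.

The second bound in (13) makes $(u/L)^s$ uniformly integrable, so $\mathbb EU^s=1$. Passing to the limit also gives

$$UV=\ell^2+\Theta^2,\qquad U=\Big(\lambda+\sum_{j=1}^k\frac{w_j}{V_j}\Big)^{-1},\qquad V\le\sum_{j=1}^kw_jU_j,\tag{14}$$

where $U=0$ if one of $V_1,\dots,V_k$ vanishes.

*Step 2: the limit is strictly positive.* Put $q=\mathbb P(V>0)$ and $p=\mathbb P(U>0)$. By (14), $p=\mathbb Eq^k=f'(q)/\bar d$. Since $\mathbb EU^s=1$, we have $q>0$.

Let $\chi(a,b)=a/(a+b)$ for $a>0$ and $b\ge0$, and let $\chi(0,b)=0$. Adjoin one more independent input $(w_0,U_0,V_0)$. The pairs $(U,V)$ and $(U_0,V_0)$ are i.i.d. and independent of $w_0$, so

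$$I:=\bar d\;\mathbb E\chi(w_0U_0,V)=\bar d\;\mathbb E\chi(w_0U,V_0).$$

In the first expression, use the inequality in (14) and then (8):

$$I\ge\bar d\;\mathbb E\chi\Big(w_0U_0,\sum_{j=1}^kw_jU_j\Big)=\mathbb P\Big(\sum_{j=1}^Dw_jU_j>0\Big)=1-f(1-p).\tag{15}$$

In the second expression, the event $\{U>0,\ V_0=0\}$ contributes $\bar d\,p(1-q)$. On $\{U>0,\ V_0>0\}$, the equation for $U$ gives

$$\chi(w_0U,V_0)=\frac{w_0/V_0}{\lambda+\sum_{j=0}^kw_j/V_j}.$$

Another application of (8) yields

$$I=(1-q)f'(q)+\mathbb E\left[\frac{\sum_{j=1}^Dw_j/V_j}{\lambda+\sum_{j=1}^Dw_j/V_j};\ V_1,\dots,V_D>0\right]\le(1-q)f'(q)+f(q).\tag{16}$$

Together, (15) and (16) say that $\Phi(q)\ge0$. By (A2), $q=1$, and hence $p=1$. The two bounds now read $1\le I\le1$, so both are equalities. This forces

$$\lambda=0,\qquad V=\sum_{j=1}^kw_jU_j\quad\text{almost surely}.$$

*Step 3: the limit is real.* The numbers $\alpha_j=Uw_j/V_j$, $1\le j\le k$, are positive and sum to one. The last equality can be written $UV=\sum_j\alpha_jU_jV_j$. Since all $V_j>0$, we may also pass to the limit in the equation for $\theta$ in (11). These two facts give

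$$\Theta^2=\sum_j\alpha_j\Theta_j^2,\qquad\Theta=-\sum_j\alpha_j\Theta_j.$$

By strict convexity, $\Theta_1=\dots=\Theta_k$ almost surely. As $\Theta_1$ and $\Theta_2$ are independent, their common value is a constant $c$. Then $\Theta=-c$. But $\Theta$ has the same law as $\Theta_1$, so $c=0$.

Consequently $\ell^2=UV>0$. Along the subsequence, $L$ is therefore bounded, and $Y=(1+i\theta)/v$ converges in law to

$$Y_*=\ell/V=U/\ell.$$

This variable solves (3), because $V=\sum_jw_jU_j$. It has finite moments of orders $\pm s$ by (13) and Fatou's lemma.

The original sequence was arbitrary, so $\limsup_{z\to0}L(z)<\infty$. Lemma 1 shows that all subsequential limits of $Y(z)$ agree. Finally, (6) gives $|R|\le\min_{j\le d}v_j/w_j$, whence

$$\mathbb E|R|^{ds}\le\big(\mathbb Ev^s\,\mathbb Ew^{-s}\big)^d.$$

Together with (13), this proves (10). ∎

Under (A3) we have $ds>1$, so (10) makes $R(z)$ uniformly integrable near zero. By (6) and Lemma 2, it converges in law to $R_*=(\sum_{j=1}^Dw_jY_{*j})^{-1}$. This proves Theorem 1(a), and shows that

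$$g(z)\to\kappa=\mathbb ER_*\qquad\text{as }z\to0.$$

### E. Free Probability and the Density of Modes

We now prove Theorem 1(b). Choose an interval $[m_-,m_+]\subset(0,\infty)$ whose interior contains the support of $\nu$. Truncate the eigenvalues of $M$ to this interval, and those of $K$ at a level $b$. These are perturbations of small rank. By (1), they change $\mathcal N_N$ uniformly by at most $\mu_K([b,\infty))+o(1)$ in probability.

The truncated matrices are bounded and independent, and one of them is rotationally invariant. They are therefore asymptotically free. Free multiplicative convolution is weakly continuous, so we may let $b\to\infty$; see [20] for both facts. We obtain

$$\mu_H=\mu_K\boxtimes\nu^{-1},$$

where $\nu^{-1}$ is the law of $1/m$ under $\nu$. This step uses none of (A1)–(A3).

On $\Omega=\mathbb C\setminus(-\infty,0]$ define $\delta(t)=\int t(t+x)^{-1}d\mu_H(x)$. The subordination theorem for $\boxtimes$ on the half-line [21] provides analytic maps $t_1,t_2:\Omega\to\Omega$, positive on $(0,\infty)$, such that

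$$\delta=\sqrt{t_1}\,g(\sqrt{t_1})=\int\frac{t_2m}{1+t_2m}\,d\nu(m),\qquad t\,\delta=t_1t_2(1-\delta).\tag{17}$$

The usual statement has spectral variable $-1/t$ and subordination functions $-1/t_j$. Square roots are principal. From (17),

$$t_1\int\frac{d\nu(m)}{1+t_2m}=t\int\frac{m\,d\nu(m)}{1+t_2m}.\tag{18}$$

For real $t\downarrow0$, (18) gives $t_1\le m_+t$. Hence $\delta\to0$, and then $t_2\to0$ by (17).

To extend this to all directions, fix a small $\gamma>0$. If $|t_2|\le\gamma$, then (18) gives $|t_1|\le2\bar m|t|$, and (17) gives $|\delta|\ge\bar m|t_2|/2$. Since $g$ is bounded near zero, it follows that for small $|t|$,

$$|t_2|\le\gamma\quad\Longrightarrow\quad|t_2|\le c_3|t|^{1/2}<\gamma/2.$$

A small slit disc $\Omega\cap\{|t|<r\}$ is connected, and contains points where $|t_2|\le\gamma$. By continuity, $|t_2|\le c_3|t|^{1/2}$ throughout it. Equation (18) then gives $t_1/t\to\bar m$.

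Set $t=z^2$. The ratio $\sqrt{t_1}/z$ is continuous, is positive for real $z$, and has square tending to $\bar m$. It therefore tends to $\sqrt{\bar m}$, and

$$g_H(z):=\int\frac{z}{z^2+x}\,d\mu_H(x)=\frac{\sqrt{t_1}}{z}\,g(\sqrt{t_1})\longrightarrow\kappa\sqrt{\bar m}\qquad(z\to0).\tag{19}$$

The function $\pi^{-1}\operatorname{Re}g_H(\epsilon+i\omega)$ is the Poisson integral of the symmetrized frequency distribution. By (19) it is bounded near the origin. The frequency distribution is thus absolutely continuous there, with density

$$\tilde\rho(\omega)=\frac2\pi\limsup_{\epsilon\downarrow0}\operatorname{Re}g_H(\epsilon+i\omega).$$

The limit (19) holds in every direction, so (5) follows. ∎

This subsection used only the convergence to $\mu_K$ and the limit $g\to\kappa$, so it also covers the fully connected model. There $g=1/(z+\sigma_K^2g)$ and $\kappa=1/\sigma_K$. For the shifted Wishart mass matrix, in units $\sigma_K=\sigma_M=1$, eliminating $t_1,t_2$ from (17) gives

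$$\delta^3=t\,\delta(1-\delta)(1+m_0-\delta)+m_0t^2(1-\delta)^2.$$

This is the cubic of [1] for the resolvent $G_H(-t)=-\delta/t$.

### F. Extended States

**Corollary.** *Under (A1)–(A3), there is $\omega_1>0$ such that the spectrum of $A$ in $(-\omega_1,\omega_1)$ is almost surely purely absolutely continuous.*

In this sense, the low-frequency modes of the infinite network with equal masses are extended.

*Proof.* By (10), Fubini's theorem and Fatou's lemma, for small $\omega_1$ we have almost surely

$$\liminf_{\epsilon\downarrow0}\int_{-\omega_1}^{\omega_1}|R(\epsilon+i\omega)|^{ds}\,d\omega<\infty.$$

Since $ds>1$, the Poisson integrals of the spectral measure at the root have a weakly convergent subsequence in $L^{ds}(-\omega_1,\omega_1)$. That measure therefore has a density on this interval, as in [11]. The weighted tree is unimodular, so an almost sure property of the root holds at every vertex [22]. ∎

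## III. MASS MATRICES WITHOUT ROTATIONAL INVARIANCE

The same plateau height governs the integrated density for a much larger class of mass matrices. Write $\operatorname{tr}=N^{-1}\operatorname{Tr}$.

**Theorem 2.** *Assume (A1)–(A3). Let $M>0$ be independent of $C$ and invariant in law under conjugation by signed permutation matrices. Suppose $\mathbb E\operatorname{tr}M^2$ is bounded and $\operatorname{tr}M\to\bar m>0$ in $L^2$. Then*
$$\lim_{\omega\downarrow0}\ \limsup_{N\to\infty}\ \mathbb E\left|\frac{\mathcal N_N(\omega)}{\omega}-\frac2\pi\kappa\sqrt{\bar m}\right|=0.$$

This covers i.i.d. diagonal masses of finite variance. It also covers the model of [1] with both $C$ and $C_2$ diluted to independent, uniformly random regular graphs of degree at least three.

*Proof.* Put

$$S=\omega^2(\omega^2+K)^{-1},\qquad B=M-\bar m,\qquad Z=S^{1/2}BS^{1/2}.$$

Conjugating $\omega^2M-K$ by $S^{1/2}$ shows that $N\mathcal N_N(\omega)$ counts the eigenvalues of $(1+\bar m)S+Z$ that are at least one. Let $\mathcal K_N(x)$ be the fraction of eigenvalues of $K$ in $[0,x]$. For small $\gamma>0$, put $a_\pm=(1+\bar m)/(1\mp\gamma)-1$. At most $\gamma^{-2}\operatorname{Tr}Z^2$ eigenvalues of $Z$ exceed $\gamma$ in modulus. Weyl's inequalities therefore give

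$$\mathcal K_N(a_-\omega^2)-\gamma^{-2}\operatorname{tr}Z^2\le\mathcal N_N(\omega)\le\mathcal K_N(a_+\omega^2)+\gamma^{-2}\operatorname{tr}Z^2.\tag{20}$$

Expand $\operatorname{Tr}Z^2=\sum_{i,j,l,n}S_{ij}B_{jl}S_{ln}B_{ni}$. By sign invariance, $\mathbb EB_{jl}B_{ni}$ vanishes unless every index value occurs an even number of times. Permutation invariance and the moment assumptions give

$$\mathbb EB_{11}^2=O(1),\qquad\mathbb E|B_{12}|^2=O(1/N),\qquad\mathbb EB_{11}B_{22}=o(1).$$

Since $\sum_{i,j}|S_{ij}|^2\le N$, the terms with $j=l\ne n=i$ contribute $o(N)$, and those with $j=n\ne l=i$ contribute $O(1)$. The terms with $i=j\ne l=n$ contribute $O(N^{-1})\,\mathbb E(\operatorname{Tr}S)^2$. Those with four equal indices contribute $O(1)\,\mathbb E\sum_iS_{ii}^2$. Thus

$$\mathbb E\operatorname{tr}Z^2\le\frac{c_4}{N}\,\mathbb E\sum_iS_{ii}^2+o(1).$$

Now $S_{ii}$ is $\omega$ times the entry of $(\omega-iA_N)^{-1}$ at the coordinate vertex $i$. By Section II B,

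$$\limsup_{N\to\infty}\mathbb E\operatorname{tr}Z^2\le2c_4\,\mathbb E\big(\omega R(\omega)\big)^2=O\big(\omega^{\min(2,ds)}\big)=o(\omega).$$

Here we used $0<\omega R(\omega)\le1$ and (10).

Theorem 1 with $M=1$ shows that $\mathcal K_N(a_\pm\omega^2)$ converges in $L^1$ to $(2/\pi)\kappa\sqrt{a_\pm}\,\omega+o(\omega)$. Divide (20) by $\omega$, and let $N\to\infty$, then $\omega\downarrow0$, then $\gamma\downarrow0$. ∎

## IV. LARGE CONNECTIVITY AND SHARPNESS OF THE ASSUMPTIONS

For $D\equiv d$ and constant $w=\sigma_K^2/d$, equations (3) and (4) give $\kappa=\sqrt{1-1/d}\,/\sigma_K$, in agreement with [10]. Part (a) below shows that disordered couplings have the same limit as $d\to\infty$.

**Theorem 3.** *(a) Let $D\equiv d$ and $w=\sigma_K^2W/d$, where $W$ has a fixed law with $\mathbb EW=1$ and $\mathbb EW^{-s}<\infty$ for some $s\in(0,1]$. Then $\kappa\to1/\sigma_K$ as $d\to\infty$. For the mass matrix of [1], the plateau (5) therefore tends to (2).*

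*(b) Let $M$ be as in Theorem 1. Then $\mu_H([0,\omega^2])/\omega$ is unbounded as $\omega\downarrow0$ in each of the following cases:*

1. *$D\equiv2$ and $0<\operatorname{Var}\log w<\infty$.*
2. *$\Phi(q)>0$ for some $q\in(0,1)$.*
3. *$D\equiv d\ge3$, and $w=X^d$ or $w=X^{-d}$ with $X$ uniform on $(0,1)$. These laws have $\mathbb Ew^{\pm s}<\infty$ for every $0<s<1/d$.*

*Proof.* (a) Take $d$ so large that $ks\ge2$, where $k=d-1$. Write $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. The arithmetic–geometric mean inequality in (3) gives

$$\|Y_*\|_{ks}\le k^{-1}\|1/w\|_s\,\|1/Y_*\|_s<\infty.$$

In particular, $y=\mathbb EY_*$ is finite. Since $\|1/Y_*\|_s\le\mathbb E(1/Y_*)=k\sigma_K^2y/d$, we obtain $\|Y_*/y\|_2\le\|1/W\|_s$.

Thus $Y_*/y$, and its product with an independent $W$, have mean one and are uniformly integrable as $d$ varies. The weak law of large numbers for uniformly integrable arrays gives

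$$\sigma_K^2y\,Y_*\to1,\qquad\sigma_K^2y\,R_*\to1\qquad\text{in probability}.$$

Because $Y_*/y$ is uniformly integrable with mean one, the first limit forces $\sigma_K^2y^2\to1$. We can couple the variables so that $R_*\le Y_*$. Hence $R_*$ is uniformly integrable as well, and $\kappa=\mathbb ER_*\to1/\sigma_K$.

(b) The truncation in Section II E and (1) give $\mu_H([0,\omega^2])\ge\mu_K([0,m_-\omega^2))$. It therefore suffices to treat $\mu_K$.

In case 1, $\mathcal T$ is the line. Kotowski and Virág [3] proved that for i.i.d. edge weights with finite, non-zero logarithmic variance, the mean spectral mass of $(-\omega,\omega)$ is asymptotic to a positive multiple of $|\log\omega|^{-2}$.

In case 2, the fraction of vertices left uncovered by a maximum matching of $\mathcal G_N$ tends to $\max_{[0,1]}\Phi>0$, by [16]. The rank of $C$ is at most the size of a maximum matching. Hence $\mu_K$ has an atom at zero.

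In case 3, Lemma 2 applies with any $0<s<1/d$. For independent $w$ and $Y_*$ we have $\mathbb P(wY_*\le t)\ge c\,t^{1/d}$ for small $t$. For $w=X^d$, this follows by restricting $Y_*$ to a bounded set. For $w=X^{-d}$, use $Y_*\le1/(w_1Y_{*1})$ and restrict $w/Y_{*1}$ to a bounded set. It follows that

$$\mathbb P\big(R_*\ge1/(dt)\big)\ge c^d\,t,$$

so $\mathbb ER_*=\infty$. By Fatou's lemma, $g(\epsilon)\to\infty$ as $\epsilon\downarrow0$. On the other hand, a bound $\mu_K([0,\omega^2])=O(\omega)$ would keep $g(\epsilon)$ bounded, by (7). ∎

## V. SPECIFIC HEAT OF THE PHONONS

In the setting of Theorem 1, quantize the normal modes at temperature $T$. The limiting specific heat per degree of freedom is

$$c_V(T)=k_B\int\left(\frac{\hbar\sqrt x/2k_BT}{\sinh(\hbar\sqrt x/2k_BT)}\right)^2d\mu_H(x).$$

Frequencies bounded away from zero give an exponentially small contribution as $T\downarrow0$. For the rest, use (5), dominated convergence, and $\int_0^\infty y^2\sinh^{-2}y\,dy=\pi^2/6$. The result is

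$$c_V(T)=\frac{2\pi k_B^2}{3\hbar}\,\kappa\sqrt{\bar m}\;T\,\big(1+o(1)\big).$$

The same formula holds in the fully connected model, with $\kappa=1/\sigma_K$. Its specific heat is thus linear in $T$, rather than exponentially small as stated in [1].

*Summary.* The plateau found in [1] at full connectivity persists on locally tree-like regular networks of every degree $d\ge3$, for all couplings satisfying (A3). It also persists for bounded irregular degrees under (A1) and (A2). Its height is the product of a network constant and the square root of the mean mass. We proved this for the density itself when $M$ is rotationally invariant with compact limiting spectrum in $(0,\infty)$, and for the integrated density under the hypotheses of Theorem 2. We have not treated irregular networks containing degrees below three, the borderline case in which $\Phi$ touches zero inside $(0,1)$, or moments of order exactly $s=1/d$.
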